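\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\med}{med}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfs}{\mathbf{s}}

\begin{document}

\title{\bf The Exact Limit of Universal Strategyproofness\\ in Truthful Unit-Interval Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In truthful interval covering, a mechanism places one unit interval on the real line, and each of $n$ agents pays for the part of her private unit interval that is left uncovered. Previous work showed that the best lottery over order statistics approximates the social cost within $\frac32-\frac{1}{2\lfloor n/2\rfloor}$, while the only lower bound for arbitrary universally strategyproof mechanisms was $9/8$. We prove that, for every $n\ge2$, no universally strategyproof mechanism beats the best rank lottery. We then show that this barrier disappears under ordinal strategyproofness, which asks for truthfulness under every attitude to risk: an explicit mechanism has ratio at most $1.49$, and so beats every universally strategyproof mechanism when $n\ge102$. Finally, for $n$ divisible by four, we prove lower bounds of $5/4$ for ordinally strategyproof mechanisms, which is tight for $n=4$, and of $10/9$ for mechanisms that are strategyproof in expectation.
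\end{abstract}

\medskip
\noindent\textbf{Keywords:} mechanism design without money; universal strategyproofness; stochastic dominance; lower bounds; interval covering

\section{Introduction}\label{sec:intro}
Deligkas et al.~\cite{deligkas} proposed truthful interval covering as a model for choosing when to run a shared service of fixed duration. Every agent privately knows the unit-length window in which she needs the service, and wants as much of it as possible to be served. As in the rest of approximate mechanism design without money~\cite{procaccia}, the question is how close a truthful mechanism can get to the optimal social cost.

For deterministic mechanisms, the answer tends to $2$ as the number of agents grows~\cite{deligkas}. Randomization helps. Deligkas et al.\ gave a lottery over order statistics, or \emph{rank lottery}, with ratio $5/3$, and Voudouris~\cite{voudouris} showed that the best rank lottery has ratio exactly
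\[
\rho_n:=\frac32-\frac{1}{2\lfloor n/2\rfloor}.
\]
For arbitrary universally strategyproof mechanisms, he proved a lower bound of $9/8$ with four agents. He left open the optimal ratio of this class, both for $n=4$ and for general $n$.

Our main result is that the optimal ratio is $\rho_n$ for every $n\ge2$ (Theorem~\ref{thm:universal}). We do not assume anonymity, continuity, translation invariance, or a lottery with countable support. The obstacle is that an agent is indifferent among all intervals that miss her own. For single-peaked or Euclidean preferences, unanimous strategyproof rules are generalized medians~\cite{moulin,border}. Here this is false, because an uncovered agent can alter the outcome at no cost to herself (Example~\ref{ex:jump}). We prove a local substitute: once the order of the agents is fixed, at most $n-1$ points cut the line into pieces on each of which the rule is an order statistic (Theorem~\ref{thm:structure}). The proof uses option sets in the manner of Barber\`a and Jackson~\cite{barbera}. Preferences that are flat far from the peak were also studied by Cantala~\cite{cantala}; in our setting, the width and shape of the preference are fixed, and only its position is private.

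We next ask whether the barrier comes from protecting agents whose attitude to risk is unknown. That protection is exactly \emph{ordinal strategyproofness}, the stochastic-dominance notion of Gibbard~\cite{gibbard}. On the usual single-peaked domains with finitely many alternatives, every unanimous ordinally strategyproof rule is a lottery over deterministic strategyproof rules~\cite{peters}; see also~\cite{pycia}. One might therefore expect the same optimal ratio under both notions. We confirm this for four agents, through a lower bound of $5/4$ that holds whenever four divides $n$ (Theorem~\ref{thm:ordinal-lb}). For large $n$, the expectation is wrong. We construct an ordinally strategyproof mechanism with ratio at most $1.49$, which is below $\rho_n$ for all $n\ge102$ (Theorem~\ref{thm:ordinal-ub}).

Finally, we bound what can be gained when the agents are known to be risk neutral. If four divides $n$, every mechanism that is strategyproof in expectation has ratio at least $10/9$ (Theorem~\ref{thm:expectation}). None of the lower bounds for the social cost of randomized unit-interval covering in~\cite{deligkas,voudouris} applies to this class.

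\section{Model and notions of strategyproofness}\label{sec:model}
We follow the notation of~\cite{voudouris}. There are $n\ge2$ agents, and agent $i$ holds the interval $[s_i,s_i+1]$. We call $s_i\in\R$ her \emph{location} and $\bfs=(s_1,\ldots,s_n)$ the \emph{profile}. Her cost for the covering interval $[y,y+1]$ is $d(s_i,y)$, where $d(x,y)=\min\{1,|x-y|\}$ is a metric. Let
\[
\SC(y;\bfs)=\sum_{i=1}^n d(s_i,y),\qquad \OPT(\bfs)=\min_{y\in\R}\SC(y;\bfs).
\]
A mechanism $M$ maps every profile to a random location $M(\bfs)$. Its approximation ratio $\rho(M)$ is the supremum of $\E[\SC(M(\bfs);\bfs)]/\OPT(\bfs)$ over the profiles with $\OPT(\bfs)>0$.

In the following definitions, $\bfs'$ ranges over the profiles that differ from $\bfs$ only in coordinate $i$, and the inequalities must hold for all $i$, $\bfs$ and $\bfs'$. A deterministic mechanism $f$ is \emph{strategyproof} if $d(s_i,f(\bfs))\le d(s_i,f(\bfs'))$. A randomized mechanism $M$ is
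\begin{itemize}
\item \emph{universally strategyproof} if it runs a deterministic strategyproof mechanism drawn independently of the reports;
\item \emph{ordinally strategyproof} if $\Pr[d(s_i,M(\bfs))\le\delta]\ge\Pr[d(s_i,M(\bfs'))\le\delta]$ for every $\delta\in[0,1)$;
\item \emph{strategyproof in expectation} if $\E[d(s_i,M(\bfs))]\le\E[d(s_i,M(\bfs'))]$.
\end{itemize}
Each notion implies the next. The second says that truth-telling minimizes the expectation of every non-decreasing function of the cost.

We will use two elementary facts. The first is known in facility location as partial group strategyproofness~\cite{lu}.

\begin{lemma}[Gathering]\label{lem:gather}
Let $\bfs'$ be obtained from $\bfs$ by moving some agents to a common location $x$.
\begin{enumerate}
\item[(i)] If $M$ is strategyproof in expectation, then $\E[d(x,M(\bfs'))]\le\E[d(x,M(\bfs))]$. In particular, if $f$ is deterministic and strategyproof and $f(\bfs)=x$, then $f(\bfs')=x$.
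\item[(ii)] If $M$ is ordinally strategyproof, then $\Pr[d(x,M(\bfs'))\le\delta]\ge\Pr[d(x,M(\bfs))\le\delta]$ for all $\delta\in[0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the agents one at a time. After each move, an agent with true location $x$ could restore the previous profile by misreporting.
\end{proof}

A deterministic mechanism $f$ is \emph{unanimous} if $f(x,\ldots,x)=x$ for all $x\in\R$.

\begin{lemma}[Unanimity]\label{lem:unanimity}
Let $M$ be strategyproof in expectation with $\rho(M)<\infty$. For every $x$, we have $M(x,\ldots,x)=x$ almost surely. If $M$ is universally strategyproof, then the deterministic mechanism that it draws is almost surely unanimous.
\end{lemma}

\begin{proof}
For $\eta\in(0,1)$, the profile $\bfs=(x,\ldots,x,x+\eta)$ has optimum $\eta$. By Lemma~\ref{lem:gather},
\[
\E[d(x,M(x,\ldots,x))]\le\E[d(x,M(\bfs))]\le\rho(M)\cdot\eta,
\]
and the first claim follows as $\eta\to0$. Thus, in the universal case, the drawn mechanism $f$ almost surely satisfies $f(q,\ldots,q)=q$ for all rational $q$ simultaneously. For such an $f$ and any real $x$, Lemma~\ref{lem:gather} gives $d(x,f(x,\ldots,x))\le d(x,q)$ for every rational $q$. Hence $f$ is unanimous.
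\end{proof}

\section{Local structure of deterministic mechanisms}\label{sec:structure}
In this section, $f$ is a deterministic, unanimous and strategyproof mechanism. We first observe that $f$ need not be a generalized median.

\begin{example}[A discontinuous mechanism]\label{ex:jump}
For two agents, let $f(\bfs)=\max\{s_1,s_2\}$ if $\min\{s_1,s_2\}\le-1$, and $f(\bfs)=\med\{s_1,s_2,0\}$ otherwise. This rule is unanimous. To check strategyproofness, fix the report $v$ of one agent. The other agent gets her nearest point of $[v,\infty)$ if $v\le-1$, and her nearest point of $[v,0]$ if $-1<v\le0$. If $v>0$, all outcomes lie in $[0,v]$. She then gets the nearest one, unless her location is at most $-1$, in which case they all cost her $1$. The rule is neither continuous nor monotone, since $f(-1,1)=1$ while $f(x,1)=0$ for $x\in(-1,0]$.
\hfill$\qed$
\end{example}

Our main tool is the following observation. Suppose that the outcome sits on a group of agents, and that the group moves away. Either the outcome follows the group all the way, or at some point it is left just behind.

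\begin{lemma}[Detachment]\label{lem:detach}
Let $I$ be a closed interval with endpoints $u\ne v$, in either order. Let $h:I\to\R$ satisfy $d(x,h(x))\le d(x,h(z))$ for all $x,z\in I$. If $h(u)=u$ and $h(v)\ne v$, then there are $c\in I$ and $z$ strictly between $c$ and $v$ such that $|z-c|<1$ and $h(z)=c$.
\end{lemma}

\begin{proof}
Assume that $u<v$; the other case is symmetric. Every value of $h$ that lies in $I$ is a fixed point of $h$. The set of fixed points is closed, because $d(x,h(x))\le d(x,z)$ for every fixed point $z$. Let $c<v$ be the largest fixed point, and let $z=c+\eta$ with $0<\eta<\min\{1,(v-c)/2\}$. Then $d(z,h(z))\le\eta<1$, so $h(z)\in[c,c+2\eta]\subseteq I$. Thus $h(z)$ is a fixed point, and it must equal $c$.
\end{proof}

By Lemma~\ref{lem:gather}, the inequality required of $h$ holds whenever $h(z)$ is the output of $f$ with one group of agents at $z$ and all other reports fixed.

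We next consider two moving groups. Call a pair $(x,y)$ \emph{short} if $0<y-x<1$.

\begin{lemma}[Two groups]\label{lem:two}
Fix the reports of some agents, possibly none, and split the others into two non-empty groups. Let $g(x,y)$ be the output of $f$ when the first group is at $x$ and the second is at $y$. Suppose that $g(x,x)=x$ for all $x$ in an interval $J$. Then the following hold for short pairs in $J$.
\begin{enumerate}
\item[(i)] We always have $g(x,y)\in[x,y]$.
\item[(ii)] If $g(x_0,y_0)=c_0<y_0$ for some short pair, then $g(x,y)=x$ for every short pair with $x\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gather}, $d(x,g(x,y))\le d(x,g(y,y))=y-x<1$. In the same way, $d(y,g(x,y))\le y-x$. Together these give (i).

For (ii), say that $c\in J$ is \emph{held} if $g(c,y)=c$ for every short pair $(c,y)$ in $J$.

\emph{Step 1: if $g(c,y_1)=c$ for one short pair $(c,y_1)$, then $c$ is held.}
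Otherwise, $g(c,y)=e\in(c,y]$ for some short pair $(c,y)$, and Lemma~\ref{lem:gather} gives $g(c,e)=e$. The same lemma gives $y_1-c=d(y_1,g(c,y_1))\le d(y_1,e)$, and so $e>y_1$. Apply Lemma~\ref{lem:detach} to $g(c,\cdot)$ with $u=e$ and $v=y_1$. We obtain $z\in(y_1,e)$ with $g(c,z)>z$, contrary to (i).

\emph{Step 2: if $c$ is held, then so is every $x\in J\cap(c,c+1)$.}
This is vacuous if $x$ is the largest point of $J$. Otherwise, choose $y\in J$ with $x<y<c+1$. If $g(x,y)\ne x$, apply Lemma~\ref{lem:detach} to $g(\cdot,y)$ with $u=c$ and $v=x$. We obtain $z\in(c,x)$ with $g(z,y)<z$, contrary to (i). Hence $g(x,y)=x$, and $x$ is held by Step~1.

Under the hypothesis of (ii), the pair $(c_0,y_0)$ is short by (i), and $g(c_0,y_0)=c_0$ by Lemma~\ref{lem:gather}. So $c_0$ is held, and repeating Step~2 shows that every point of $J\cap[c_0,\infty)$ is held.
\end{proof}

Call a profile \emph{ordered} if $s_1\le\cdots\le s_n$. The indices still denote the identities of the agents.

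\begin{theorem}[Local order statistics]\label{thm:structure}
For every deterministic, unanimous and strategyproof mechanism $f$, there is a set $T\subset\R$ of at most $n-1$ points with the following property. For every open interval $J$ disjoint from $T$, there is a rank $r$ such that $f(\bfs)=s_r$ for all ordered profiles $\bfs\in J^n$.
\end{theorem}

\begin{proof}
For $1\le k\le n-1$, let $g_k(x,y)$ be the output when agents $1,\ldots,k$ are at $x$ and the others are at $y$. By unanimity, Lemma~\ref{lem:two} applies to $g_k$ on all of $\R$. Define
\[
\tau_k=\inf\{g_k(x,y):(x,y)\text{ is short and }g_k(x,y)<y\}\in[-\infty,\infty],
\]
and let $T$ consist of the finite values $\tau_k$.

Fix an open interval $J$ disjoint from $T$. If $J$ lies above $\tau_k$, then $g_k(x,y)=x$ for all short pairs in $J$, by Lemma~\ref{lem:two}(ii). If $J$ lies below $\tau_k$, then $g_k(x,y)=y$ for all of them, by Lemma~\ref{lem:two}(i) and the definition of $\tau_k$. Moreover, for $k<n-1$, Lemma~\ref{lem:gather} shows that $g_k(x,y)=x$ implies $g_{k+1}(x,y)=x$. Therefore, there is $r\in\{1,\ldots,n\}$ such that, for all short pairs in $J$,
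\begin{equation}\label{eq:pivot}
g_k(x,y)=\begin{cases}y,&k<r,\\ x,&k\ge r.\end{cases}
\end{equation}

We prove that $f(\bfs)=s_r$ for every ordered $\bfs\in J^n$ by induction on the number $m$ of distinct locations in $\bfs$. For $m=1$, this is unanimity. Let $m\ge2$, and suppose that $f(\bfs)\ne s_r$. Let $B=\{i,\ldots,j\}$ be the block of agents located at $s_r$, so that $i\le r\le j$. Write $h(z)$ for the output when $B$ is moved to $z$; thus $h(s_r)\ne s_r$.

\medskip
\noindent\textbf{Case 1: $j=n$.}
Then $i>1$, and $h(s_{i-1})=s_{i-1}$ by induction. Lemma~\ref{lem:detach} gives a short pair $(c,z)$ in $[s_{i-1},s_r]$ with $h(z)=c$. With $B$ at $z$, move agents $1,\ldots,i-1$ to $c$. The output remains $c$, so $g_{i-1}(c,z)=c$. This contradicts~\eqref{eq:pivot}, as $i-1<r$.

\medskip
\noindent\textbf{Case 2: $j<n$.}
Now $h(s_{j+1})=s_{j+1}$ by induction, and Lemma~\ref{lem:detach} gives a short pair $(z,c)$ in $[s_r,s_{j+1}]$ with $h(z)=c$. Let $g(x,y)$ be the output when agents $1,\ldots,i-1$ keep their locations, $B$ is at $x$, and agents $j+1,\ldots,n$ are at $y$. Since $h(z)=c$, Lemma~\ref{lem:gather} gives
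\begin{equation}\label{eq:stuck}
g(z,c)=c.
\end{equation}
If $i=1$, then $g=g_j$, and~\eqref{eq:stuck} contradicts~\eqref{eq:pivot} because $j\ge r$.

If $i>1$, let $J'=J\cap[s_{i-1},\infty)$. Agents $1,\ldots,i-1$ occupy at most $m-2$ locations. Hence, for $x,y\in J'$, the profiles defining $g(x,x)$ and $g(s_{i-1},y)$ are ordered and have at most $m-1$ locations. By induction,
\[
g(x,x)=x\qquad\text{and}\qquad g(s_{i-1},y)=s_{i-1}.
\]
The first identity lets us apply Lemma~\ref{lem:two} on $J'$, and the second supplies the hypothesis of part~(ii) with $c_0=s_{i-1}$. We conclude that $g(z,c)=z$, which contradicts~\eqref{eq:stuck}.
\end{proof}

\section{Optimal universally strategyproof mechanisms}\label{sec:universal}
We now take the profiles that are hard for rank lotteries~\cite{deligkas,voudouris} and place many disjoint copies of them along the line. By Theorem~\ref{thm:structure}, each deterministic mechanism in the lottery acts as an order statistic on all but $n-1$ copies.

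\begin{theorem}[Exact universal ratio]\label{thm:universal}
For every $n\ge2$, the minimum approximation ratio of a universally strategyproof mechanism is
\[
\rho_n=\frac32-\frac{1}{2\lfloor n/2\rfloor}.
\]
\end{theorem}

\begin{proof}
For every $n\ge2$, some rank lottery has ratio $\rho_n$~\cite[Theorems~2 and~3]{voudouris}, and rank lotteries are universally strategyproof~\cite{deligkas}. It remains to prove the lower bound for a universally strategyproof $M$ with finite ratio.

Let $k=\lfloor n/2\rfloor$ and $\ell=\lceil n/2\rceil$. For $t\in\R$, consider the ordered profiles
\[
P_t=(\underbrace{t,\ldots,t}_{\ell},t+1,\ldots,t+k),\qquad
Q_t=(t,t+1,\ldots,t+\ell-1,\underbrace{t+\ell,\ldots,t+\ell}_{k}).
\]
Their locations lie in $J_t=(t-1,t+n)$, and $0<\OPT(P_t)\le k$ and $0<\OPT(Q_t)\le\ell$. Let $w=\ell/(2k)\in[0,1]$. For a deterministic mechanism $f$, define
\[
\Psi_t(f)=(1-w)\cdot\frac{\SC(f(P_t);P_t)}{k}+w\cdot\frac{\SC(f(Q_t);Q_t)}{\ell}\ \ge\ 0.
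\]
When $f$ is drawn by $M$, we have $\E[\Psi_t(f)]\le\rho(M)$.

Suppose that $f$ selects the same rank $r$ on $P_t$ and $Q_t$.
\begin{itemize}
\item If $r\le\ell$, the two social costs are $k$ and $n-1$. Hence $\Psi_t(f)=1+w\frac{k-1}{\ell}=1+\frac{k-1}{2k}=\rho_n$.
\item If $r>\ell$, they are $n-1$ and $\ell$. Hence $\Psi_t(f)=1+(1-w)\frac{\ell-1}{k}$, which equals $\rho_n$ both for $\ell=k$ and for $\ell=k+1$.
\end{itemize}
Now let $t$ range over $K$ distinct multiples of $n+1$, so that the intervals $J_t$ are disjoint. By Lemma~\ref{lem:unanimity}, $f$ is almost surely unanimous. Theorem~\ref{thm:structure} then gives $\Psi_t(f)=\rho_n$ for all but at most $n-1$ of these values of $t$. Consequently,
\[
K\cdot\rho(M)\ge\E\Bigl[\sum_t\Psi_t(f)\Bigr]\ge(K-n+1)\cdot\rho_n.
\]
Dividing by $K$ and letting $K\to\infty$ completes the proof.
\end{proof}

\section{Ordinally strategyproof mechanisms}\label{sec:ordinal}
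We first show that the four-agent value $\rho_4=5/4$ remains optimal under ordinal strategyproofness. The function $H$ in the proof plays the role of the fixed probabilistic ballots of Ehlers et al.~\cite{ehlers}.

\begin{theorem}[Ordinal lower bound]\label{thm:ordinal-lb}
If $n$ is divisible by four, every ordinally strategyproof mechanism has approximation ratio at least $5/4$.
\end{theorem}

\begin{proof}
Let $n=4k$, and assume that the ratio is finite. Let $\mu_{x,y}$ be the output distribution when the first $2k$ agents are at $x$ and the others are at $y$. If $(x,y)$ is short, Lemmas~\ref{lem:gather}(ii) and~\ref{lem:unanimity} show that the output is almost surely within distance $y-x$ of both $x$ and $y$. So $\mu_{x,y}$ is supported on $[x,y]$.

We claim that $\mu_{x,y}((c,\infty))$ takes the same value $H(c)$ for all short pairs with $x<c<y$. Let $x<c<y<y'<x+1$ with $y'-y\le y-c$. The intervals $[c,2y-c]$ and $[c,2y'-c]$ are centered at $y$ and $y'$, have radius less than $1$, and contain $[c,y']$. Applying Lemma~\ref{lem:gather}(ii) in both directions gives
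\[
\mu_{x,y}([c,\infty))=\mu_{x,y'}([c,\infty)).
\]
Thus this quantity is constant for $y\in(c,x+1)$. Taking limits from the right in $c$, so is $\mu_{x,y}((c,\infty))$. The mirror argument shows that $\mu_{x,y}((-\infty,c])$ is constant for $x\in(y-1,c)$. Two short pairs around $c$ can be shrunk to a common one, one coordinate at a time, so the claim follows.

The function $H$ is non-increasing on every interval of length less than $1$, and hence on $\R$. For a short pair and $x<c<c'<y$, we have $\mu_{x,y}((c,c'])=H(c)-H(c')$. Therefore $\mu_{x,y}((x,y))\le H(x)-H(y)$. Fix $t\in(0,1)$. Since $H$ is monotone and bounded, we can choose $x$ and $y=x+t$ with $H(x)-H(y)\le1-t$. One of $x$ and $y$ then has probability at least $t/2$, and by symmetry we may assume that it is $y$.

Move the last $k$ agents to $y+t$. By Lemma~\ref{lem:gather}(ii), the new output lies in $[y,y+2t]$ with probability at least $t/2$. Each such location costs the agents at $x$ at least $2kt$ in total and, by the triangle inequality, costs the other agents at least $kt$. Every location has social cost at least $2kt$, as we see by pairing each agent at $x$ with an agent elsewhere. The expected social cost is thus at least $kt(2+t/2)$, while location $x$ costs at most $2k$. Letting $t\to1$ gives the bound.
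\end{proof}

With many agents, the two notions separate. The idea is to sample three agents and give each a token, which represents her chance of being selected. If the middle agent is far from both others, her token is handed to the outer two. This helps a large cluster at one end of the profile, which is the hard case for rank lotteries. The handover goes through an intermediate stage, so that nobody gains by triggering or preventing it.

\paragraph{The token rule}
Given three points, sort them as $x\le y\le z$ and let $\gamma=\min\{y-x,z-y\}$. We define a measure $\nu$ of total mass $3$. It has a token of mass $1$ at $x$, another at $z$, and a \emph{middle token} of mass $1$, placed as follows.
\begin{enumerate}
\item[(a)] If $\gamma\le2$, it is at $y$.
\item[(b)] If $2<\gamma<3$, it is at whichever of $x+2$ and $z-2$ is closer to $y$, with ties going to the left.
\item[(c)] If $\gamma\ge3$, half of it is at $\min\{x,y-4\}$ and half is at $\max\{z,y+4\}$.
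\end{enumerate}
We call the triple \emph{spread} if $\gamma>2$. We write $\nu_{t,u,v}$ for the measure defined by the points $t,u,v$, listed in any order.

\begin{lemma}[Truthfulness of the token rule]\label{lem:token}
Let $t,t',u,v\in\R$ and $D=[t-\delta,t+\delta]$ with $0\le\delta<1$. Then $\nu_{t,u,v}(D)\ge\nu_{t',u,v}(D)$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_{t,u,v}$ and $\nu'=\nu_{t',u,v}$, and assume that $u\le v$. Note that $D$ has length less than $2$.

\medskip
\noindent\textbf{Case 1: $D$ contains $u$ or $v$.}
The triple $t,u,v$ is not spread, so its tokens are at its three points. If $D$ contains both $u$ and $v$, then $\nu(D)=3$. Otherwise $\nu(D)=2$, and $\nu'$ has a whole token outside $D$. This token is at $u$ or $v$ if $t',u,v$ is not spread, and at one of the two outer points if it is.

\medskip
\noindent\textbf{Case 2: $u+2<t<v-2$.}
Here $D\subset(u+1,v-1)$. If $t'<u$, then all the mass of $\nu'$ is either outside $(t',v)$ or within distance $1$ of $u$, so $\nu'(D)=0$. The same conclusion holds if $t'>v$. If $t'\in[u,v]$, only the middle token of $\nu'$ can meet $D$, and it lies outside $(u+2,v-2)$. Thus $\nu'(D)\le1$, and $\nu'(D)>0$ only if $D$ contains $u+2$ or $v-2$. In that event, the triple $t,u,v$ has $2<\gamma\le2+\delta<3$. Rule (b) puts its middle token at the closer of these two points, and so $\nu(D)\ge1$.

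\medskip
\noindent\textbf{Case 3: neither of the above.}
Now $\nu$ has a token at $t$, so we may assume that $\nu'(D)>1$. Since $u,v\notin D$, this requires that $t',u,v$ is spread, that $t'$ is an outer point lying in $D$, and that the middle token meets $D$. Suppose that $t'<u<v$; the other case is symmetric. Under rule (b), the middle token would be at distance at least $2$ from $t'$, and hence outside $D$. So rule (c) applies, and the right half of the token is outside $D$. We obtain
\[
v-u\ge3,\qquad p:=\min\{t',u-4\}\in D,\qquad \nu'(D)=\tfrac32.
\]
Since $t<p+1\le u-3$, rule (c) also applies to $t,u,v$. It puts mass $1/2$ at $\min\{t,u-4\}$, which either equals $t$ or lies in $[p,t]$. Hence $\nu(D)\ge3/2$.
\end{proof}

\paragraph{The {\sc Handover} mechanism}
The mechanism runs one of two branches.
\begin{itemize}
\item With probability $4/9$, sample three agents independently and uniformly, with replacement. Apply the token rule to their reports, and draw the output from $\nu/3$.
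\item With probability $5/9$, draw $\theta$ uniformly from $[\frac9{28},\frac{19}{28}]$ and output the $\lceil\theta n\rceil$-th smallest report.
\end{itemize}
Our analysis borrows the shifted grid of~\cite{voudouris}. The mechanism depends on the actual gaps between reports, so we use the grid only to measure costs, and do not round the input.

\begin{theorem}[Separation]\label{thm:ordinal-ub}
For every $n\ge2$, {\sc Handover} is ordinally strategyproof and has approximation ratio at most $1.49$. For $n\ge102$, this is smaller than the ratio of every universally strategyproof mechanism.
\end{theorem}

\begin{proof}
The second branch is a rank lottery. In the first, fix the three sampled agents and apply Lemma~\ref{lem:token} once for each copy of the deviating agent. Both branches are therefore ordinally strategyproof, and so is their mixture. Given the bound of $1.49$, the last claim follows from Theorem~\ref{thm:universal}, since $\rho_n\ge\frac32-\frac1{102}$ for $n\ge102$.

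\medskip
\noindent\emph{Reduction to cells.}
Fix a profile and choose coordinates so that $0$ is an optimal location. Draw $U$ uniformly from $[0,1)$, independently of the mechanism, and assign each point $x$ to the \emph{cell} $\lfloor x+U\rfloor$. Two points $x,y$ fall in different cells with probability exactly $d(x,y)$. Given $U$, let $q_j$ be the fraction of agents in cell $j$, and let $\pi_j$ be the probability that the output is in cell $j$. Put
\[
\alpha=q_0,\qquad L=\sum_{j<0}q_j,\qquad R=\sum_{j>0}q_j,\qquad m=L+R=1-\alpha.
\]
The optimal social cost is $n\cdot\E_U[m]$. The expected social cost of the mechanism is
\[
n\cdot\E_U\Bigl[1-\sum_j\pi_jq_j\Bigr]=n\cdot\E_U[m+\Delta],
\qquad\text{where}\quad
\Delta=\alpha(1-\pi_0)-\sum_{j\ne0}\pi_jq_j.
\]
It suffices to show that $\Delta\le0.49\,m$ for every value of $U$.

\medskip
\noindent\emph{Probabilities of the cells.}
Let $F$ be the sum of $q_iq_j$ over the ordered pairs $(i,j)$ such that $|i-j|\ge4$ and either $i,j\ge5$ or $i,j\le-5$. Write $(x)_+=\max\{x,0\}$. We make three observations.
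\begin{itemize}
\item The token of a sampled agent stays at her location unless the other two samples are in cells on opposite sides of hers. Given her cell, this exception has probability at most $1/2$, and it has probability $2LR$ for cell $0$. Such tokens therefore contribute at least $\frac29q_j$ to each $\pi_j$, and at least $\frac49\alpha(1-2LR)$ to $\pi_0$.
\item With probability $3\alpha F$, one sample is in cell $0$ and the cells of the other two form a pair counted by $F$. The middle sample is then at distance more than $4$ from the sample in cell $0$, and more than $3$ from the remaining one. Rule (c) sends half of her token to the sample in cell $0$. This contributes a further $\frac49\cdot3\alpha F\cdot\frac16=\frac29\alpha F$ to $\pi_0$.
\item The second branch selects cell $0$ whenever $L<\theta\le1-R$. The probability of running this branch and missing cell $0$ is thus at most $\frac{14}9\bigl((L-\frac9{28})_++(R-\frac9{28})_+\bigr)$.
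\end{itemize}
Combining them, we obtain
\begin{equation}\label{eq:delta}
\Delta\le\alpha\Bigl[\tfrac49m+\tfrac89\alpha LR+\tfrac{14}9\bigl(L-\tfrac9{28}\bigr)_++\tfrac{14}9\bigl(R-\tfrac9{28}\bigr)_+\Bigr]-\tfrac29S,
\qquad S:=\alpha^2F+\sum_{j\ne0}q_j^2.
\end{equation}
The right-hand side is unchanged when the cells are reflected, so we may assume that $L\le R$.

\medskip
\noindent\emph{Bounding $\Delta$.}
If $R\le9/28$, then~\eqref{eq:delta} and $LR\le m^2/4$ give
\[
\Delta\le\tfrac49m(1-m)\bigl(1+\tfrac m2\bigr)\le\tfrac49m.
\]
So let $R>9/28$. Since $L\le1/2$, we have $(L-\frac9{28})_+\le\frac5{14}L$. Since $\alpha R\le1/4$, we have $\frac89\alpha LR\le\frac29L$. The bracket in~\eqref{eq:delta} is then at most $2m-\frac12-\frac79L$, and hence
\begin{equation}\label{eq:gain}
\Delta\le\frac m2-2\Bigl(m-\frac12\Bigr)^2-G,
\qquad G:=\frac79\alpha L+\frac29S\ge0.
\end{equation}
If $\alpha<2/5$, then $2(m-\frac12)^2>\frac1{50}$, and so $\Delta\le0.49\,m$.

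Finally, let $\alpha\ge2/5$, so that $\alpha^2>1/7$. Put $R'=\sum_{j\ge5}q_j$. Using $q_iq_j\le(q_i^2+q_j^2)/2$ for the pairs with $|i-j|\le3$, we get $(R')^2\le F+7\sum_{j\ge5}q_j^2$. Together with the Cauchy--Schwarz inequality, this gives
\[
S\ge q_1^2+q_2^2+q_3^2+q_4^2+\frac{(R')^2}{7}\ge\frac{R^2}{11}.
\]
As $R^2\ge m^2-2L$, it follows that $G\ge\frac{14}{45}L+\frac2{99}(m^2-2L)\ge\frac2{99}m^2$. Substituting in~\eqref{eq:gain} and applying the AM--GM inequality,
\[
\frac\Delta m\le\frac52-\frac{200}{99}m-\frac1{2m}\le\frac52-\frac{20}{\sqrt{99}}<0.49,
\]
where the last step holds because $99\cdot2.01^2<400$.
\end{proof}

\section{Strategyproofness in expectation}\label{sec:expectation}
Our last bound uses only inequalities between expected costs. Fix a mechanism $M$ that is strategyproof in expectation. Let $\kappa(x,y)=1-d(x,y)$ be the overlap of the unit intervals starting at $x$ and $y$, and let $V_{\bfs}(x)=\E[\kappa(x,M(\bfs))]$ be the \emph{expected coverage} of location $x$. We show that, on average over translations, a cluster that splits in two must keep a constant fraction of its coverage.

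\begin{lemma}[Splitting]\label{lem:split}
Take two disjoint non-empty groups of agents and fix all other reports. Let $Z(x,y)=V_{\bfs}(x)+V_{\bfs}(y)$, where $\bfs$ is the profile with the first group at $x$ and the second at $y$. For integers $N\ge2$ and $K\ge1$, any $x_0\in\R$, and $x_i=x_0+i/N$,
\[
\frac1K\sum_{i=1}^KZ(x_i,x_i+1)\ge\frac{N-1}{4N-2}\cdot\frac1K\sum_{i=1}^KZ(x_i,x_i)-\frac NK.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/N$. We first show that, for $t=y-x\in[0,1-\eta]$ and every $w\in\R$,
\begin{equation}\label{eq:tent}
\kappa(x-\eta,w)+\kappa(y+\eta,w)\ge\frac{2-t-2\eta}{2-t}\bigl(\kappa(x,w)+\kappa(y,w)\bigr).
\end{equation}
The fraction lies in $[0,1]$. If $w\in[x-\eta,y+\eta]$, the left-hand side is at least $2-t-2\eta$, while $\kappa(x,w)+\kappa(y,w)\le2-t$ by the triangle inequality. If $y+\eta<w<y+1$, then $\kappa(y+\eta,w)=\kappa(y,w)+\eta$ and $\kappa(x-\eta,w)\ge\kappa(x,w)-\eta$. If $w\ge y+1$, the right-hand side is zero. The case $w<x-\eta$ is symmetric, so~\eqref{eq:tent} holds.

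Write $Z=Z_1+Z_2$, where $Z_1(x,y)$ and $Z_2(x,y)$ are the expected coverages of $x$ and $y$. Start from the profile with the groups at $x_i$ and $x_{i+j}$, where $0\le j<N$. Apply Lemma~\ref{lem:gather}(i) once to move the first group to $x_{i-1}$, and separately to move the second group to $x_{i+j+1}$. Taking expectations in~\eqref{eq:tent} at the starting profile, we get
\[
Z_1(x_{i-1},x_{i+j})+Z_2(x_i,x_{i+j+1})\ge\frac{2N-j-2}{2N-j}\cdot Z(x_i,x_{i+j}).
\]
Let $\Sigma_j=\sum_{i=1}^KZ(x_i,x_{i+j})$, and sum this inequality over $i=1,\ldots,K$. Every term on the left appears in $\Sigma_{j+1}$, except for $Z_1(x_0,x_{j+1})\le1$. Thus
\[
\Sigma_{j+1}\ge\frac{2N-j-2}{2N-j}\cdot\Sigma_j-1.
\]
For $j=0,\ldots,N-1$, the factors lie in $[0,1]$ and their product is $\frac{N-1}{4N-2}$. Hence $\Sigma_N\ge\frac{N-1}{4N-2}\Sigma_0-N$, as required.
\end{proof}

\begin{theorem}[Lower bound in expectation]\label{thm:expectation}
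If $n$ is divisible by four, every mechanism that is strategyproof in expectation has approximation ratio at least $10/9$.
\end{theorem}

\begin{proof}
Let $n=4k$ and $\rho(M)=1+\varepsilon<\infty$. For $y\ge x+2$, consider the profile with the first $2k$ agents at $x$ and the others at $y$. Let $a(x,y)$ and $b(x,y)$ be the expected coverages of $x$ and $y$. The expected social cost is $2k(2-a(x,y)-b(x,y))$ and the optimum is at most $2k$. Therefore,
\begin{equation}\label{eq:base}
a(x,y)+b(x,y)\ge1-\varepsilon.
\end{equation}

Now split either cluster by moving its last $k$ agents one unit to the right. Let $Z$ be the sum of the expected coverages of its two locations. The intervals at the three occupied locations have disjoint interiors, so the intact cluster has expected coverage at most $1-Z$. The expected social cost is then at least $4k-2k(1-Z)-kZ=k(2+Z)$. The optimum is still at most $2k$, and so
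\begin{equation}\label{eq:split}
Z\le2\varepsilon.
\end{equation}

Let $X=\{i/N:1\le i\le K\}$ and $Y=X+K+2$. For each fixed $x\in X$, apply Lemma~\ref{lem:split} to the right cluster as it ranges over $Y$. For each fixed $y\in Y$, apply it to the left cluster as it ranges over $X$. Let $\bar a$ and $\bar b$ be the averages of $a$ and $b$ over $X\times Y$. By~\eqref{eq:split},
\[
2\varepsilon\ge\frac{N-1}{4N-2}\cdot2\bar b-\frac NK
\qquad\text{and}\qquad
2\varepsilon\ge\frac{N-1}{4N-2}\cdot2\bar a-\frac NK.
\]
Add these inequalities and use~\eqref{eq:base}. Letting first $K\to\infty$ and then $N\to\infty$, we obtain $4\varepsilon\ge(1-\varepsilon)/2$. Hence $\varepsilon\ge1/9$.
\end{proof}

\section{Open questions}\label{sec:open}
The universal ratio is now known for every $n$, but we have not determined the optimal ratios under the two weaker notions in general. For ordinal strategyproofness and large $n$ divisible by four, the answer lies between $5/4$ and $1.49$, and we did not optimize the upper bound. It would also be interesting to find the smallest $n$ for which an ordinally strategyproof mechanism beats every rank lottery; our results place it between $5$ and $102$. For strategyproofness in expectation, a concrete question is whether $10/9$ can be attained with four agents.

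\end{document}
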